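# Quickest Detection of Added Edges in Ising Forests: A Proof by Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem of detecting new edges in an Ising model on a forest is revisited. The main theorem of Lin's thesis says that a generalized CuSum procedure, which knows the pre-change graph but none of its weights, is asymptotically first-order instance optimal. We give a short, self-contained proof for the same procedure. By Bernoulli's inequality, rounding the fitted edge correlations toward zero on a fixed grid lowers the alarm threshold by at most one bit, whatever the length of the window. False alarms are then controlled by one finite sum of likelihood ratios, and several edges are no harder than one. One correction to the statement is necessary. The printed run length $(1+o(1))2^C$ must be read as $2^{C(1+o(1))}$, which is what the calculation in the thesis gives, and we refute the printed form by an example. The optimality statement is unchanged.

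**Keywords:** Quickest change detection, Ising models, generalized CuSum

## Denotation

| Symbol | Meaning |
|---|---|
| $\mathbf x^{(i)}$, $\mathcal F_n$ | Sample at time $i$; history of the first $n$ samples |
| $f_0$, $f_1$ | Distributions before and after the change |
| $P_\nu$, $\mathbb E_\nu$ | Law and expectation when $\mathbf x^{(\nu)}$ is the first sample from $f_1$; $\nu=\infty$ means no change |
| $\log$, $\ln$ | Logarithms to base $2$ and base $e$ |
| $Z_{k,n}$ | $\sum_{i=k}^n\log\big(f_1(\mathbf x^{(i)})/f_0(\mathbf x^{(i)})\big)$ |
| $D$ | The divergence $D(f_1\Vert f_0)$, in bits |
| $C$ | Alarm threshold |

# Chapter 1 Introduction

A new link between two separate parts of a network is often the event that a monitor most needs to notice. Usually neither the position nor the strength of the link is known beforehand. Lin [8] studied this situation for Ising models on a forest, under Lorden's criterion [9]. The procedure in [8] maximizes the likelihood ratio over the change point, the set of new edges and their weights. The main result (Theorems 3.3.1 and 3.3.2 there) is that, to first order, it is as fast as the best procedure that knows both distributions.

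The difficulty lies in the false alarms. The maximum runs over a continuum of weights in several coordinates, and over windows of unbounded length. Following Lorden, the thesis solves the maximization for one edge, associates a weight with each window length, and counts the relevant lengths through an entropy estimate. It combines the edges using independence and an iterated integral over the ways of splitting the threshold. Finally it applies Lorden's reduction from open-ended tests to change detection.

Here these steps are replaced by two observations.

1. Multiplying an edge correlation by $\rho\in(0,1]$ retains at least the $\rho$-th power of its likelihood ratio. Hence every alarm is nearly an alarm for a point of a small, fixed grid.
2. The sum of the likelihood ratios over the grid and over all starting times grows in expectation by exactly the size of the grid at each step.

## 1.1 Contribution of the Paper

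The contribution is the proof in Sections 3.3 and 3.4. It does not compute a maximizer, divide windows by length or evaluate an integral. Apart from Bernoulli's and Markov's inequalities, the paper uses only the weak law of large numbers and optional stopping at a bounded time. The converse is proved too, so no result on change detection is assumed.

The statement differs from the printed one in one respect. The thesis displays $\mathbf{ARL2FA}\ge(1+o(1))2^C$ and accordingly sets $C=\log\alpha$, although its calculation ends with a false alarm bound $\mathrm{poly}(C)\,2^{-C}$. Lemma 3.6.1 shows that the displayed bound and this calibration are false. For at most $s$ new edges we prove
$$\mathbf{ARL2FA}\ge \frac{2^C}{O\big((C\log C)^s\big)},$$
and take $C=\log\alpha+O(\log\log\alpha)$. This gives exactly the trade-off and the optimality claimed in [8], with no additional hypothesis. For one edge, the loss $O(C\log C)$ improves on the loss $O(C^3)$ derived there.

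Section 3.5 shows that the procedure's lower cutoff on the weights can be removed, and that the pre-change graph may have loops.

# Chapter 2 Backgrounds

This chapter fixes the criterion, reviews the closest earlier arguments and records the one property of the model that we need.

## 2.1 Quickest Change Detection (QCD)

The samples are independent, with law $f_0$ before an unknown time $\nu$ and law $f_1$ from then on. A procedure is a stopping time $T\ge1$ of $(\mathcal F_n)$. Throughout, $f_0\ne f_1$ are positive distributions on a finite set, so $0<D<\infty$.

**Definition 2.1.1** (Delay and Run Length).
$$\mathbf{WADD}(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big],\qquad \mathbf{ARL2FA}(T)=\mathbb E_\infty[T].$$

The thesis uses $(T-\nu)^+$. This changes the delay by at most one and affects none of the results.

Every upper bound on a waiting time below comes from the following classical block argument (compare Stein [17]).

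**Lemma 2.1.1** (Blocks). *Let $m\ge1$, $n_0\ge0$ and $p>0$. Suppose that $P(T\le n+m\mid\mathcal F_n)\ge p$ on $\{T>n\}$ for every $n\ge n_0$. Then $\mathbb E[(T-n_0)^+\mid\mathcal F_{n_0}]\le m/p$.*

*Proof.* By induction, $P(T>n_0+jm\mid\mathcal F_{n_0})\le(1-p)^j$. Sum over $j\ge0$ and multiply by $m$. ∎

**Theorem 2.1.1** (Lorden's Converse [9]). *As $\alpha\to\infty$,*
$$\inf_{T:\ \mathbf{ARL2FA}(T)\ge\alpha}\mathbf{WADD}(T)\ge(1-o(1))\frac{\log\alpha}{D}.$$

A proof is given in Section 3.6. A family of procedures is *asymptotically first-order instance optimal* if it attains this bound for every admissible pair $(f_0,f_1)$.

### 2.1.1 Composite QCD

When $f_1$ is unknown, the likelihood ratio may be averaged or maximized over the candidates.

For averages, false alarms are easily controlled by the martingale attached to the Shiryaev–Roberts statistic [12, 15]. Shin, Ramdas and Rinaldo [14] and Ram and Ramdas [11] give recent treatments, and our second observation is this standard argument. By itself it gives no bound for Lin's procedure, since a maximum can be much larger than an average.

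For maxima, Lorden [9] treated one-parameter exponential families. The work closest to ours is another paper of Shin, Ramdas and Rinaldo [13]. For a single stream, they divide time into geometric epochs and use a line-crossing inequality in each. Their bound (35) already has the order $C\log C$ that we obtain for one edge. Our grid is a counterpart of their epochs in the parameter space. For sums over several streams, Magureanu, Combes and Proutiere [10] combine peeling with stochastic dominance, and Kaufmann and Koolen [6] construct hierarchical mixture martingales.

A maximum can also be compared with an average through a regret bound, as in universal portfolios [2, 3]. The elementary comparison, like the method of types, loses a power of the window length. Lin's procedure scans windows whose length is exponential in $C$, so that route needs a second argument for long windows. Lai [7] limits the windows, which changes the procedure. Agrawal and Ramdas [1] obtain a much smaller loss on typical paths, using a prior concentrated near zero and an analysis in several regimes.

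Geometric parameter grids are familiar from online learning [4], and Blum and Kalai [2] analyze portfolios by shrinking toward the best one. We claim no novelty for these devices. The simplification comes from shrinking toward the *null* parameter, where the likelihood ratio equals one. The loss is then a fraction of the score and does not depend on the window length.

## 2.2 Ising Model in a Forest

For $\mathbf x\in\{-1,+1\}^d$ and a pair of nodes $e=\{u,v\}$, write $y_e=x_ux_v$. The zero-field Ising model on a forest $\mathcal E$, with real weights $\theta_e$, is
$$f_0(\mathbf x)=2^{-d}\prod_{e\in\mathcal E}\big(1+\tanh(\theta_e)\,y_e\big).\tag{2.1}$$

**Fact 2.2.1** (Unit Mean). *Let $S$ be disjoint from $\mathcal E$, with $\mathcal E\cup S$ a forest. For every $t\in[-1,1]^S$,*
$$\mathbb E_{f_0}\prod_{e\in S}(1+t_ey_e)=1.$$

*Proof.* Expand the product. It suffices to show that $\prod_{e\in A}y_e$ has mean zero for each nonempty $A\subseteq S$. Choose $e\in A$, delete it from $\mathcal E\cup S$, and flip all spins in the component of one endpoint. This negates $y_e$ and fixes $y_{e'}$ for every other $e'\in\mathcal E\cup S$. It therefore preserves $f_0$ and negates the product. ∎

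# Chapter 3 QCD for Added Edges in Ising Models on a Forest

We first recall the setting and the procedure of [8, Section 3.3]. We then prove the rounding property and deduce the theorem.

## 3.1 Problem Setting

1. Before the change, the samples follow (2.1). The forest $\mathcal E$ is known and its weights are unknown.
2. After the change, an unknown set $S^*$ of edges has been added, with unknown nonzero weights $\theta_e^*$. The graph is still a forest and the old weights are unchanged. Thus, with $t_e^*=\tanh\theta_e^*$,
$$\frac{f_1(\mathbf x)}{f_0(\mathbf x)}=\prod_{e\in S^*}(1+t_e^*y_e).\tag{3.1}$$

The decision-maker knows a bound $s$ with $1\le|S^*|\le s$, called $s_{max}$ in [8]. Let $\mathcal S$ be the family of sets of $s$ new edges whose addition leaves a forest, and put $M=|\mathcal S|$.

As the definition of the procedure requires, $s$ is smaller than the number of components of $\mathcal E$; no more edges than that can be added. By joining components one at a time, $S^*$ extends to a member of $\mathcal S$. The graph, the weights and $s$ are fixed in all limits.

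## 3.2 The Algorithm

For $S\in\mathcal S$ and $t\in[-1,1]^S$, define
$$\Lambda_{k,n}(S,t)=\prod_{e\in S}\prod_{i=k}^n\big(1+t_ey_e^{(i)}\big).$$
Lin's generalized CuSum searches over weights with $|\theta_e|\ge1/C$. With $\varepsilon=\tanh(1/C)$, it reads
$$T_G(C)=\inf\Big\{n\ge1:\ \max_{1\le k\le n}\ \max_{S\in\mathcal S}\ \max_{t:\ \varepsilon\le|t_e|\le1\ \forall e}\Lambda_{k,n}(S,t)\ge2^C\Big\}.\tag{3.2}$$
The pre-change weights do not appear. We include $t_e=\pm1$ so that the maximum is attained; all arguments remain valid if these endpoints are excluded.

## 3.3 The Rounding Property

Let $C\ge2$ and $\lambda=1-1/C$. For $0<\delta\le1$, define the grid
$$\Gamma(\delta)=\{0\}\cup\{\pm\lambda^j:\ j=0,1,2,\dots,\ \ \lambda^j\ge\lambda\delta\}.$$
Since $\lambda\le e^{-1/C}$, only exponents $j\le1+C\ln(1/\delta)$ occur. Hence
$$|\Gamma(\delta)|\le5+2C\ln(1/\delta).\tag{3.3}$$

**Lemma 3.3.1** (Rounding). *Fix the data, a window $k\le n$ and a set $S\in\mathcal S$. If every $|t_e|$ lies in $\{0\}\cup[\delta,1]$, then some $g\in\Gamma(\delta)^S$ satisfies*
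$$\Lambda_{k,n}(S,g)\ge\Lambda_{k,n}(S,t)^\lambda.$$

*Proof.* Put $L_e(u)=\prod_{i=k}^n(1+uy_e^{(i)})$. It suffices to find, for each $e$, a grid point $g_e$ with $L_e(g_e)\ge L_e(t_e)^\lambda$.

If $L_e(t_e)\le1$, take $g_e=0$. Otherwise round $|t_e|$ down to a power of $\lambda$ and keep the sign. This gives $g_e=\rho t_e\in\Gamma(\delta)$ with $\lambda\le\rho\le1$. Bernoulli's inequality $1+\rho z\ge(1+z)^\rho$, valid for $z\ge-1$, applies to each sample and gives
$$L_e(g_e)\ge L_e(t_e)^\rho\ge L_e(t_e)^\lambda.\qquad∎$$

In particular, a likelihood ratio of at least $2^C$ is still at least $2^{C-1}$ after rounding.

## 3.4 Performance of the Algorithm

**Theorem 3.4.1.** *For every pair $(f_0,f_1)$ as in Section 3.1,*
$$\mathbf{WADD}(T_G(C))\le\frac{C(1+o(1))}{D}\quad\text{as }C\to\infty,\tag{3.4}$$
$$\mathbf{ARL2FA}(T_G(C))\ge\frac{2^{C-1}}{M\big(5+2C\ln(2C)\big)^s}\quad\text{for all }C\ge2.\tag{3.5}$$

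*Proof.* Write $T=T_G(C)$.

**Proof for WADD.** Fix $0<\eta<D/2$. Extend $S^*$ to some $S\in\mathcal S$. Set $t_e=t_e^*$ on $S^*$ and $t_e=\varepsilon$ on the other edges of $S$. For large $C$, this choice is allowed in (3.2) and $(1-\varepsilon)^s\ge2^{-\eta}$. By (3.1),
$$\log\Lambda_{n+1,n+m}(S,t)\ge Z_{n+1,n+m}-m\eta.$$

Take $m=\lceil C/(D-2\eta)\rceil$. Then the event $Z_{n+1,n+m}\ge m(D-\eta)$ forces $T\le n+m$. Under $P_\nu$ with $n\ge\nu-1$, this event is independent of $\mathcal F_n$. Its probability $p_m$ does not depend on $n$ or $\nu$, and $p_m\to1$ by the law of large numbers. Lemma 2.1.1 with $n_0=\nu-1$ gives
$$\mathbf{WADD}(T)\le\frac m{p_m}=\frac{C(1+o(1))}{D-2\eta}.$$
Since $\eta$ is arbitrary, (3.4) follows.

**Proof for ARL2FA.** Let $\Gamma=\Gamma(\varepsilon)$ and $N=M|\Gamma|^s$. Define
$$R_n=\sum_{S\in\mathcal S}\ \sum_{g\in\Gamma^S}\ \sum_{k=1}^n\Lambda_{k,n}(S,g),\qquad R_0=0.$$
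From time $n$ to time $n+1$, each old term is multiplied by a factor depending only on the new sample, and $N$ new terms appear. Under $P_\infty$, these factors and new terms have mean one by Fact 2.2.1. Hence $R_n-Nn$ is a martingale.

By Lemma 3.3.1, $R_T\ge2^{C-1}$ whenever $T<\infty$. Since $R_n\ge0$, optional stopping at $T\wedge n$ gives
$$N\,\mathbb E_\infty[T\wedge n]=\mathbb E_\infty[R_{T\wedge n}]\ge2^{C-1}P_\infty(T\le n).\tag{3.6}$$
If $\mathbb E_\infty[T]=\infty$, there is nothing to prove. Otherwise, letting $n\to\infty$ yields $\mathbb E_\infty[T]\ge2^{C-1}/N$. Now use (3.3) and $\tanh(1/C)\ge1/(2C)$. ∎

**Theorem 3.4.2.** *For $\alpha>1$, let $C_\alpha$ be the least $C\ge2$ for which the right side of (3.5) is at least $\alpha$. It depends only on $\alpha$, $M$ and $s$, and $C_\alpha=\log\alpha+O(\log\log\alpha)$. Moreover,*
$$\mathbf{ARL2FA}(T_G(C_\alpha))\ge\alpha,\qquad\mathbf{WADD}(T_G(C_\alpha))\le(1+o(1))\frac{\log\alpha}{D}\quad\text{as }\alpha\to\infty.$$
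*Hence $T_G$ is asymptotically first-order instance optimal.*

*Proof.* Clearly $C_\alpha\ge\log\alpha$. The denominator in (3.5) is $o(C^{2s})$, so $C_\alpha\le\log\alpha+2s\log\log\alpha$ for large $\alpha$. Theorem 3.4.1 gives the two bounds, and they match Theorem 2.1.1. ∎

Taking $\alpha=2^C$ shows that both inequalities printed in [8, Theorem 3.3.1] hold once the threshold is raised from $C$ by $O(\log C)$. The case $s=1$ gives the one-edge result [8, Theorem 3.2.2], with the same correction.

## 3.5 Implications

The cutoff on the weights keeps the grid finite, but the theorem does not depend on it.

**Corollary 3.5.1** (No Cutoff). *In (3.2), replace $\varepsilon$ by any $\varepsilon(C)\in[0,1)$ tending to zero, for example $\varepsilon=0$. The resulting procedure $T$ satisfies (3.4) and $\mathbf{ARL2FA}(T)\ge2^C/O(C^{2s})$. It is therefore asymptotically first-order instance optimal.*

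*Proof.* The proof of (3.4) used only $\varepsilon\to0$. For the run length, put $H=\lceil2^C\rceil$ and $\delta=(\ln2)/(sH)$. Build $R_n$ from $\Gamma(\delta)$, so that $N=O(C^{2s})$ by (3.3).

Suppose $T\le H$, and consider a window and parameters that cause the alarm. An edge with $|t_e|<\delta$ contributes a factor of at most $e^{\delta H}=2^{1/s}$. Setting all such coordinates to zero leaves a likelihood ratio of at least $2^{C-1}$. Rounding then gives $R_T\ge2^{\lambda(C-1)}\ge2^{C-2}$. As in (3.6),
$$N\,\mathbb E_\infty[T]\ge2^{C-2}P_\infty(T\le H).$$
Also $\mathbb E_\infty[T]\ge2^{C-2}P_\infty(T>H)$. Adding the two inequalities gives $\mathbb E_\infty[T]\ge2^{C-2}/(N+1)$. Optimality follows by taking $C=\log\alpha+(2s+1)\log\log\alpha$ for large $\alpha$. ∎

The pre-change graph need not be a forest either. Let $f_0$ be any zero-field Ising model on a known graph $\mathcal E$. Allow a set $S$ of new edges when each of them is a bridge of $\mathcal E\cup S$. The proof of Fact 2.2.1 is unchanged. Since $e^{\theta y}=\cosh\theta\,(1+y\tanh\theta)$ for $y=\pm1$, equation (3.1) holds up to a constant factor, and Fact 2.2.1 shows that the factor is one. Joining two components preserves existing bridges, so $S^*$ still extends to an allowed set of size $s$. Theorems 3.4.1 and 3.4.2 and the corollary therefore carry over. The one-edge case of this extension was noted in [8, Section 3.6.3].

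## 3.6 Some Lemmas

We first prove the converse. The argument is the usual change of measure, as in Lai [7] and in the strong converse to Stein's lemma [5], applied to blocks of fixed length.

*Proof of Theorem 2.1.1.* Fix $0<\eta<1/2$. By the law of large numbers, there is $m_0$ such that $P_1\big(Z_{1,m}>m(D+\eta)\big)\le\eta$ for all $m\ge m_0$. Let $T$ satisfy $\mathbf{ARL2FA}(T)\ge\alpha$ and $W=\mathbf{WADD}(T)<\infty$. Put
$$m=\max\{m_0,\lceil W/(1-2\eta)\rceil\}.$$

Condition on any history of length $n$ with $T>n$. Every such history has positive probability. Under $P_{n+1}$, Markov's inequality shows that $T\le n+m$ with conditional probability at least $1-W/m\ge2\eta$. So the event
$$\{T\le n+m,\ \ Z_{n+1,n+m}\le m(D+\eta)\}$$
has conditional probability at least $\eta$. Each continuation of length $m$ in this event is at least $2^{-m(D+\eta)}$ times as likely under $P_\infty$ as under $P_{n+1}$. Lemma 2.1.1, applied under $P_\infty$ with $n_0=0$, gives
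$$\alpha\le\mathbb E_\infty[T]\le m\,2^{m(D+\eta)}/\eta.$$
Thus $m\ge(1-o(1))\log\alpha/(D+\eta)$, uniformly in $T$. For large $\alpha$ this exceeds $m_0$, and then $W\ge(1-2\eta)(m-1)$. Let $\alpha\to\infty$ and then $\eta\to0$. ∎

The last lemma is not used in the proof. It shows why the printed statement has to be corrected. A loss in run length caused by maximization is also known for Gaussian mean shifts [16].

**Lemma 3.6.1** (The Printed Bound Fails). *Let $d=17$, $\mathcal E=\varnothing$ and $s=1$. Then*
$$\mathbf{ARL2FA}(T_G(C))\le\big(\tfrac12+o(1)\big)2^C.$$
*In particular, $C=\log\alpha$ gives $\mathbf{ARL2FA}<\alpha$ for all large $\alpha$.*

*Proof.* Let $m=\lfloor C\rfloor+1$. A run of $m$ values $y_e=+1$ on any pair $e$ forces an alarm, because $(1+t)^m>2^C$ for $t<1$ close enough to $1$. Under $P_\infty$, the sixteen sequences $x_1x_j$, $2\le j\le17$, are independent sequences of fair signs.

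Consider a block of $2m$ signs from one sequence. For $1\le r\le m$, the events "sign $r$ is $-1$ and the next $m$ signs are $+1$" are disjoint. Their total probability is $q=m2^{-m-1}$. So each block of $2m$ samples forces an alarm with probability at least $1-(1-q)^{16}=(16+o(1))q$, independently of the past. By Lemma 2.1.1,
$$\mathbb E_\infty[T_G(C)]\le\frac{2m}{(16+o(1))q}=(1+o(1))2^{m-2}\le\big(\tfrac12+o(1)\big)2^C.\qquad∎$$

# Chapter 4 Conclusion

## 4.1 Summary

Up to one bit of threshold, every alarm of Lin's generalized CuSum is an alarm of one of $O((C\log C)^s)$ ordinary CuSum procedures. This deterministic consequence of Bernoulli's inequality removes the difficulty from the false alarm analysis. The delay bound and the converse both follow from the law of large numbers on blocks. Together they prove first-order instance optimality when only the pre-change structure is known.

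## 4.2 Future Work

We do not claim that the factor $(C\log C)^s$ is sharp, and its exact order would give a better calibration of the threshold. Our proof also does not address edge deletion with unknown weights [8, Section 4.2], where the likelihood ratio depends on the unknown pre-change parameters.
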